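\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{myDefn}{Definition}[section]
\newtheorem{myProp}[myDefn]{Proposition}
\newtheorem{myRem}[myDefn]{Remark}
\newtheorem{myLem}[myDefn]{Lemma}
\newtheorem{myTheorem}[myDefn]{Theorem}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\R{\mathbb{R}}
\def\HH{\mathrm{H}}
\def\LL{\mathrm{L}}
\def\dn{\partial_{\mathrm{n}}}
\def\GD{\Gamma_{\mathrm{D}}}
\def\GN{\Gamma_{\mathrm{N}}}
\def\GS{\Gamma_{\mathrm{S}}}
\def\GT{\Gamma_{\mathrm{T}}}
\def\fa{\mathfrak{a}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\capa}{cap}

\title{The Switching Algorithm for Scalar Signorini Problems with Smooth Data: Global Convergence, Optimal Rate and the Case of Tresca Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterative switching algorithm replaces a contact problem by a sequence of linear Dirichlet-Neumann problems. This paper studies it, without discretization or regularization, for the Laplace operator in dimension $d\geq2$, with Signorini conditions of opposite signs on two disjoint closed parts of the boundary. When the domain, the boundary decomposition and the data are smooth, we prove that it converges from every initial guess, faster than any power of the number of iterations. Nothing is assumed on the contact set. This rate is optimal: given any sequence that decays faster than every power, there is a smooth problem for which the error exceeds it infinitely often. In particular the convergence need not be linear. For Tresca friction we show that the natural three-state algorithm can cycle. When friction acts on whole boundary components, the above rate is recovered for small smooth perturbations of a given smooth problem, by fixing the admissible slip directions from the unperturbed solution.
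\end{abstract}

\textbf{Keywords:} Signorini unilateral conditions, Tresca friction, switching algorithm, primal-dual active set method, convergence rate, harmonic measure.

\medskip
\textbf{AMS Classification:} 65K15, 35J86, 35R35, 74M15.

\section{Introduction}

\paragraph{Mechanical context and motivations.}
When a deformable body is pressed against a rigid support, the zones where it touches, sticks or slides are unknown. If they were known, the equilibrium problem would be linear. This suggests a simple method: guess the zones, solve the corresponding Dirichlet-Neumann problem, change the boundary condition wherever an inequality is violated, and repeat. This is the \emph{iterative switching algorithm} of Aitchison and Poole~\cite{AP}. Its discrete versions are known as the primal-dual active set method and as Howard's algorithm.

Bourdin, Caubet and Jacob de Cordemoy~\cite{BCJ} proved, under a twice epi-differentiability assumption, that the derivative of a scalar Tresca solution with respect to the loads and the friction threshold solves a Signorini problem with constraints of \emph{both signs}, of the form
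\begin{equation}\tag{SP}\label{SP}
\left\{
\begin{array}{rl}
-\Delta u=f&\text{in }\Omega,\\
u=0&\text{on }\GD,\\
\dn u=h&\text{on }\GN,\\
u\geq0,\ \dn u\geq h,\ u(\dn u-h)=0&\text{on }\Gamma_+,\\
u\leq0,\ \dn u\leq h,\ u(\dn u-h)=0&\text{on }\Gamma_-.
\end{array}\right.
\end{equation}
Following~\cite{ABC}, they computed the Tresca solution and its derivative by switching algorithms, and they pointed out that a convergence proof was missing~\cite[Section~4]{BCJ}.

For one-sided discrete problems with an M-matrix, the method is monotone and terminates, but the bound on the number of steps grows with the number of unknowns~\cite{HIK,BMZ}. In function space, local superlinear convergence holds after regularization~\cite{KS}. The closest work is that of Papadopoulos and Hinterm\"uller~\cite{PH}. They observe that iteration counts for Signorini problems grow under mesh refinement, explain why local superlinear convergence is lost, and prove a sublinear convergence estimate in infinite dimension~\cite[Theorem~7.7]{PH}. This leaves open the actual speed of the method. With constraints of both signs even convergence is in question, because the iterates are no longer monotone.

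\paragraph{Objectives and methodology.}
Our aim is to settle these questions for smooth data, with no hypothesis on the unknown solution. Strict complementarity may fail, and the contact set may have infinitely many components. The proofs rest on three observations.

First, although the iterates $u_k$ are not monotone, one linear functional of them is. It is essentially the total flux through $\Gamma_+$ minus the total flux through $\Gamma_-$, and its increments control the violation of the constraints. Linear merit functions were used for discrete one-sided problems in~\cite{HIK}.

Second, if $E$ is the uniform error at some step, then $E-u+u_k$ is a nonnegative harmonic function that satisfies a Neumann condition wherever $|u|>E$. At most scales, either the true contact set contains a disk or the set $\{|u|\leq E\}$ is close to a polar set. In both cases a lower bound on this harmonic function passes to the next scale with little loss. This yields a gain of order $E^{1+\varepsilon}$ at each step, for every $\varepsilon>0$.

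Third, the algorithm is slow when each part of the wrong contact zone screens the next one. We construct $N$ successive screens, with details only polynomially small in $N$, from a strategy for binary search with erroneous answers~\cite{RMKWS}.

\paragraph{Main results.}
Assume that $\Omega$, $f$, $h$ and the closed sets $\GD\neq\emptyset$, $\Gamma_+$, $\Gamma_-$ are smooth, and that $\Gamma_+\cap\Gamma_-=\emptyset$. Junctions between Signorini, Dirichlet and Neumann parts are allowed. Theorem~\ref{main} states that
$$
\|u-u_k\|_{\LL^\infty(\Omega)}+\|u-u_k\|_{\HH^1(\Omega)}\leq C_m k^{-m}\qquad\text{for all }k,m\geq1,
$$
with $C_m$ independent of the initial guess. Theorem~\ref{slow} shows that nothing better is true in this generality. If $\Gamma=\GD\cup\Gamma_+$ and $\Gamma_+$ has a flat part, then any sequence decaying faster than every power is exceeded infinitely often by the error for some smooth $h$.

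For the scalar Tresca problem, Proposition~\ref{cycle} gives smooth data for which the three-state algorithm has a cycle of length four. On the positive side, assume that friction acts on whole components of the boundary. Theorem~\ref{tresca} shows that all small smooth perturbations of a smooth Tresca problem are exactly problems of the form~\eqref{SP}, with fixed sets $\Gamma_\pm$ read from the unperturbed solution. Theorem~\ref{main} therefore applies to them.

\paragraph{Organization of the paper.}
Section~\ref{tools} gathers classical tools and a barrier lemma. Section~\ref{secmain} defines the algorithm and ends with the convergence theorem. Section~\ref{secslow} proves optimality, and Section~\ref{sectresca} treats Tresca friction.

\section{Notions from Potential Theory and Functional Framework}\label{tools}

Let $\Omega\subset\R^d$, $d\geq2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward normal~$\mathrm n$. A \emph{smooth piece} is a compact $(d-1)$-dimensional $C^\infty$ submanifold of $\Gamma$, with or without boundary, possibly empty. We write
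$$
\delta(X):=\mathrm{dist}(X,\Gamma),\qquad\Omega_r(x):=\Omega\cap B_r(x),\qquad\Gamma_r(x):=\Gamma\cap B_r(x),
$$
and $\fa(v,w):=\int_\Omega\nabla v\cdot\nabla w$. Normal derivatives are defined by the Green formula $\langle\dn v,\varphi\rangle=\fa(v,\varphi)+\int_\Omega\varphi\Delta v$. Radii are at most a small number $r_0$ depending only on the geometry; in particular $r_0|\Delta\delta|\leq1/4$ where $\delta\leq r_0$. The positive constants $c,C$ may change from line to line. They never depend on the iterate or on the initial guess.

\subsection{Notions from Potential Theory}

Functions of $\HH^1(\Omega)$ are identified with their quasi-continuous representatives on $\overline\Omega$. An inequality between such functions that holds a.e.\ in $\Omega$, or a.e.\ on a relatively open subset of $\Gamma$, holds quasi-everywhere (q.e.) on $\overline\Omega$, or on that subset. The following facts can be found in~\cite[Theorem~9.1.3]{AH}, \cite[Chapter~5]{AG} and~\cite{Kr}.

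\begin{myProp}\label{pot}
\begin{enumerate}
\item For compact $S\subset\Gamma$, the $\HH^1(\Omega)$-closure of the smooth functions vanishing near $S$ consists of the functions vanishing q.e.\ on $S$.
\item A countable union of smooth submanifolds of $\R^d$ of dimension at most $d-2$ is polar. Across a relatively closed polar set, bounded harmonic functions extend harmonically and nonnegative harmonic functions extend superharmonically.
\item The Poisson kernel of $\Omega$ is bounded above and below by positive multiples of $\delta(X)|X-y|^{-d}$.
\end{enumerate}
\end{myProp}

\subsection{Elliptic Estimates}

Let $x\in\Gamma$ and $F\geq0$. We call $v$ an \emph{$F$-subsolution} in $\Omega_r(x)$ if $\fa(v,\varphi)\leq F\int_\Omega\varphi$ for all $0\leq\varphi\in C_c^\infty(B_r(x))$. Note that $\varphi$ need not vanish on $\Gamma$. Subsolutions will be obtained from the inequality
\begin{equation}\label{kato}
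\fa(v^+,\varphi)\leq\liminf_{s\to0^+}\fa\big(v,\varphi\min(v^+/s,1)\big),\qquad 0\leq\varphi\in\HH^1(\Omega)\cap\LL^\infty(\Omega),
\end{equation}
which follows by expanding the gradient and dropping a nonnegative term.

Items (i)--(iii) below are the De Giorgi--Moser estimates after even reflection~\cite[Chapter~8]{GT}. For the Signorini case of (iv), see~\cite{Ca,Ur} and~\cite[Section~5]{KRS}.

\begin{myProp}\label{ell}
All balls being centered at $x\in\Gamma$, the following hold.
\begin{enumerate}
\item An $F$-subsolution $v\geq0$ in $\Omega_r$ satisfies $\sup_{\Omega_{r/2}}v\leq C(r^{-d}\int_{\Omega_r}v+Fr^2)$.
\item If moreover $v$ vanishes on half of $\Omega_{r/2}$, or on a given smooth piece that meets $\Gamma_{r/4}$, then $\sup_{\Omega_{r/4}}v\leq(1-c)\sup_{\Omega_r}v+CFr^2$.
\item If $v\geq0$ is harmonic in $\Omega_r$ and $\dn v=0$ on $\Gamma_r$, then $\sup_{\Omega_{r/2}}v\leq C\inf_{\Omega_{r/2}}v$.
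\item Assume that $|\Delta v|\leq F$ in $\Omega_r$ and that $v$ satisfies weakly on $\Gamma_r$ either $\dn v=0$, or $v\geq0$, $\dn v\geq0$, $v\dn v=0$. Then
$$
r\|\nabla v\|_{\LL^\infty(\Omega_{r/2})}+r^{1+\beta}[\nabla v]_{C^\beta(\Omega_{r/2})}\leq C\big(\sup\nolimits_{\Omega_r}|v|+Fr^2\big),
$$
with $\beta=1/2$ in the first case and with some $\beta>0$ in the second.
\end{enumerate}
\end{myProp}

The next lemma, a standard barrier argument, is used in each of the following sections.

\begin{myLem}\label{barrier}
Let $\eta_0:=1/(64d)$, $x\in\Gamma$, $r\leq r_0$ and $\lambda>0$. Let $v\in\HH^1(\Omega_r(x))$ have a bounded Laplacian and satisfy
$$
v\leq\lambda(\eta_0r-\delta),\qquad\Delta v\geq-\frac{\lambda}{2r}\qquad\text{in }\Omega_r(x).
$$
Assume that $\dn v\leq-\lambda$ where $v>0$, in the sense that $\langle\dn v+\lambda,\varphi\rangle\leq0$ for all $\varphi\in\HH^1(\Omega)$ supported in $B_r(x)$ with $0\leq\varphi\leq v^+$ on $\Gamma_r(x)$. Then $v\leq0$ in $\Omega_{r/4}(x)$.
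\end{myLem}

\begin{proof}
For $y\in\Gamma_{r/2}(x)$ let $\psi_y(X):=\frac1r\big(\frac{1}{8d}|X-y|^2-\frac12\delta(X)^2\big)$ on $\Omega_{r/2}(y)$. One has $\Delta\psi_y\leq-1/(2r)$. On $\Gamma$ one has $\psi_y\geq0$ and $\dn\psi_y\geq-1$. Near $\partial B_{r/2}(y)$ one has $\psi_y\geq\eta_0r-\delta$. Hence $\varphi:=(v-\lambda\psi_y)^+$, extended by zero, is an admissible test function, and the Green formula gives $\fa(\varphi,\varphi)\leq0$. Thus $v\leq\lambda\psi_y$. Given $X\in\Omega_{r/4}(x)$, take for $y$ its projection on $\Gamma$; then $\psi_y(X)\leq0$.
\end{proof}

\section{Main Result}\label{secmain}

In this section we make the following assumption.
\begin{itemize}
\item[(H)] The sets $\GD\neq\emptyset$, $\Gamma_+$, $\Gamma_-$ are smooth pieces with pairwise disjoint relative interiors, and $\Gamma_+\cap\Gamma_-=\emptyset$. The data satisfy $f\in C^\infty(\overline\Omega)$ and $h\in C^\infty(\Gamma)$.
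\end{itemize}
We set $\GS:=\Gamma_+\cup\Gamma_-$, $\GN:=\Gamma\setminus(\GD\cup\GS)$ and $\ell(v):=\int_\Omega fv+\int_\Gamma hv$. We take $r_0$ so small that no ball of radius $r_0$ meets both $\Gamma_+$ and $\Gamma_-$. Changing all signs exchanges the roles of $\Gamma_+$ and $\Gamma_-$.

\subsection{The Boundary Value Problems and the Algorithm}

\subsubsection{The Signorini Problem}

The weak solution $u$ to~\eqref{SP} is the minimizer of $\frac12\fa(v,v)-\ell(v)$ on
$$
\mathcal K:=\{v\in\HH^1(\Omega)\mid v=0\text{ on }\GD,\ \pm v\geq0\text{ on }\Gamma_\pm\}.
$$
As is usual for thin obstacle problems, we subtract a formal solution to the Cauchy problem. The conditions $Z=0$, $\dn Z=h$ and the equation $-\Delta Z=f$ determine recursively all normal derivatives of $Z$ on $\Gamma$. By Borel's lemma there is $Z\in C^\infty(\overline\Omega)$ with $Z=0$ and $\dn Z=h$ on $\Gamma$, such that $f+\Delta Z$ vanishes to infinite order on $\Gamma$. Then $V:=u-Z$ has the same trace as $u$, solves~\eqref{SP} with data $(f+\Delta Z,0)$, and satisfies
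\begin{equation}\label{flat}
|\Delta V|\leq C_M\delta^M\qquad\text{for every }M.
\end{equation}
For $x\in\Gamma$ we define
$$
m(x,r):=\sup_{\Omega_r(x)}|V|+r^2\sup_{\Omega_r(x)}|\Delta V|.
$$

\begin{myLem}\label{holder}
There is $\alpha\in(0,1)$ such that $\osc_{\Omega_s(x)}V\leq C(s/r)^\alpha m(x,r)$ for all $x\in\Gamma$ and $s\leq r\leq r_0$. In particular $u\in C(\overline\Omega)$.
\end{myLem}

\begin{proof}
Let $F:=\sup_{\Omega_r}|\Delta V|$. By iteration it suffices to prove
\begin{equation}\label{oscdecay}
\osc_{\Omega_{r/64}}V\leq(1-c)\osc_{\Omega_r}V+CFr^2.
\end{equation}
We may assume that $B_r$ misses $\Gamma_-$. For bounded $\varphi\geq0$ and small $\varepsilon$, the function $V-\varepsilon\varphi\min(V^+/s,1)$ lies in $\mathcal K$. By~\eqref{kato}, $V^+$ is an $F$-subsolution, and so is $V^-$. If $\Gamma_{r/4}$ meets $\GD$, then Proposition~\ref{ell}(ii) applied to $V^\pm$ gives~\eqref{oscdecay}.

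Otherwise $-V$ is an $F$-subsolution in $\Omega_{r/4}$. So is $(l-V)^+$, where $l$ is the midpoint of the range of $V$ in $\Omega_{r/4}$. If $l\geq0$, then $(V-l)^+$ is also one, and one of the two vanishes on half of $\Omega_{r/8}$. If $l<0$ and $\Gamma_{r/16}$ meets $\Gamma_+$, then $(l-V)^+$ vanishes on $\Gamma_+$. In both cases Proposition~\ref{ell}(ii) applies. In the remaining case $\dn V=0$ on $\Gamma_{r/16}$, and the argument with two truncations applies in $\Omega_{r/16}$.
\end{proof}

\subsubsection{Dirichlet-Neumann Problems and the Switching Rule}

For compact $A\subset\GS$, let $\HH(A)$ be the space of the functions of $\HH^1(\Omega)$ that vanish q.e.\ on $A\cup\GD$. Let $u_A\in\HH(A)$ be defined by $\fa(u_A,\varphi)=\ell(\varphi)$ for all $\varphi\in\HH(A)$. The residual $R_A:=\fa(u_A,\cdot)-\ell$ is the boundary distribution $\dn u_A-h$. By Lemma~\ref{holder} and Proposition~\ref{pot}(i), one has $u=u_\Lambda$, where $\Lambda:=\{x\in\GS\mid u(x)=0\}$ is the contact set.

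\begin{myDefn}[Switching algorithm]\label{algo}
Let $A_0\subset\GS$ be compact. Given $A_k$, set $u_k:=u_{A_k}$ and $R_k:=R_{A_k}$. A point of $\Gamma_\pm\setminus\GD$ is \emph{free at step $k+1$} if it has an open neighborhood $O\subset\R^d$ such that
$$
\pm u_k\geq0\text{ on }O\cap\Gamma_\pm\qquad\text{and}\qquad\pm R_k(\varphi)\leq0\text{ for all }0\leq\varphi\in C_c^\infty(O).
$$
The compact set $A_{k+1}$ consists of the other points of $\GS$.
\end{myDefn}

\begin{myRem}
This is the usual rule. Outside $A_k$ the residual vanishes, and the Neumann condition is kept where $u_k$ has the admissible sign. Inside $A_k$ one has $u_k=0$, and the Dirichlet condition is released where $\dn u_k-h$ has the wrong sign. Ties on open sets go to the Neumann condition. The formulation with neighborhoods makes sense however irregular $A_k$ is.
\end{myRem}

We measure the error, the wrong contact and the violation of the constraints by
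$$
E_k:=\|u-u_k\|_{\LL^\infty(\Omega)},\qquad a_k:=\max_{A_k}|u|,\qquad b_k:=\max\big(\|u_k^-\|_{\LL^\infty(\Gamma_+)},\|u_k^+\|_{\LL^\infty(\Gamma_-)}\big),
$$
with the value $0$ on empty sets.

\begin{myLem}\label{basic}
For all $k\geq0$:
\begin{enumerate}
\item $b_k\leq E_k\leq\max(a_k,b_k)$, $E_k\leq C$ and $\|u-u_k\|_{\HH^1(\Omega)}^2\leq CE_k$;
\item $\dn(u-u_k)=0$ on $\{x\in\Gamma\mid|u(x)|>E_k\}$, and $a_{k+1}\leq E_k$;
\item $\pm u_k\leq0$ q.e.\ on $A_{k+1}\cap\Gamma_\pm$.
\end{enumerate}
\end{myLem}

\begin{proof}
(i) Let $W\geq0$ be the bounded solution to the linear problem with $A=\emptyset$ and data $(|f|,|h|)$. Testing with $(\pm u_A-W)^+\in\HH(A)$ gives $|u_A|\leq W$, so $E_k\leq C$. Clearly $b_k\leq E_k$.

Let $M:=\max(a_k,b_k)$ and $\varphi:=(u-u_k-M)^+$. Then $\varphi\in\HH(A_k)$ and $u-\varphi=\min(u,u_k+M)\in\mathcal K$. Hence $\fa(u-u_k,\varphi)\leq0$ and $\varphi=0$. By symmetry, $E_k\leq M$.

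For bounded $\varphi\in\HH^1(\Omega)$, let $\tilde\varphi$ minimize the Dirichlet energy on $\varphi+\HH(A)$. By truncation, $\|\tilde\varphi\|_\infty\leq\|\varphi\|_\infty$. Since $\fa(u_A,\tilde\varphi)=0$, we get $|R_A(\varphi)|=|R_A(\tilde\varphi)|=|\ell(\tilde\varphi)|\leq C\|\varphi\|_\infty$. Thus $\fa(u-u_k,u-u_k)=(R_\Lambda-R_k)(u-u_k)\leq CE_k$.

(ii) Near a point where $|u|>E_k$, the function $u_k$ is q.e.\ nonzero and has the sign of $u$. So $A_k$ is polar there, and test functions supported there belong to $\HH(A_k)\cap\HH(\Lambda)$. Hence $R_k=R_\Lambda=0$ there, and the point is free if it lies in $\GS$.

(iii) One has $u_k=0$ q.e.\ on $A_k\cup\GD$. Near any other point $x\in\Gamma_\pm$, the function $u_k$ is smooth and $R_k=0$. So $x$ is free if $\pm u_k(x)>0$.
\end{proof}

\subsection{Convergence Analysis of the Switching Algorithm}

\subsubsection{A Monotone Flux}

Fix a nonzero $\zeta\in C^\infty(\Gamma)$, with $0\leq\zeta\leq1$, supported in the interior of $\GD$. Fix $\chi_\pm\in C^\infty(\overline\Omega)$, with values in $[0,1]$ and equal to $1$ near $\Gamma_\pm$, such that $\chi_+$, $\chi_-$ and $\zeta$ have disjoint supports. We take $\chi_\pm=0$ if $\Gamma_\pm=\emptyset$. Set
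$$
\chi:=\chi_+-\chi_-,\qquad J_k:=\fa(u_k,\chi),\qquad J:=\fa(u,\chi).
$$
Integrating by parts onto $\chi$ gives
\begin{equation}\label{JE}
|J-J_k|\leq CE_k.
\end{equation}

\begin{myProp}\label{flux}
For all $k\geq0$ one has $b_{k+1}\leq C(J_{k+1}-J_k)$. If $\Gamma_-=\emptyset$, then moreover $u_{k+1}\geq u_k$.
\end{myProp}

\begin{proof}
Let $\HH':=\HH(A_{k+1})$. Define $v_\pm\in\mp\chi_\pm u_k+\HH'$ by
$$
\fa(v_\pm,\varphi)=\mp R_k(\chi_\pm\varphi)\qquad\text{for all }\varphi\in\HH'.
$$
Multiplication by $1-\chi_+-\chi_-$ maps $\HH(\emptyset)$ into $\HH(\GS)\subset\HH'\cap\HH(A_k)$. It follows that
$$
u_{k+1}=u_k+v_+-v_-.
$$
The functions $v_\pm$ are harmonic in $\Omega$. By Definition~\ref{algo}, a partition of unity and Proposition~\ref{pot}(i), one has $\mp R_k(\chi_\pm\varphi)\geq0$ for $0\leq\varphi\in\HH'$. By Lemma~\ref{basic}(iii), $v_\pm\geq0$ q.e.\ on $A_{k+1}\cup\GD$. Testing with the negative parts gives $v_\pm\geq0$. This proves the second assertion.

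Let $\varphi\geq0$ be Lipschitz and vanish on $\Gamma_+$. Since $v_+=0$ q.e.\ on $\GD\cup(A_{k+1}\cap\Gamma_-)$, the function $\varphi_s:=\varphi\min(v_+/s,1)$ lies in $\HH'$, and $\chi_+\varphi_s\in\HH(\GS)$. Hence $\fa(v_+,\varphi_s)=0$, and~\eqref{kato} gives
\begin{equation}\label{sub}
\fa(v_+,\varphi)\leq0.
\end{equation}
Thus $v_+$ is a $0$-subsolution away from $\Gamma_+$. Propositions~\ref{ell}(i) and~\ref{pot}(iii) give
$$
\|v_+\|_{\LL^\infty(\Gamma_-)}\leq C\int_\Omega v_+\leq C\int_\Gamma v_+.
$$
Let $\psi$ be the harmonic extension of $\zeta$. By Hopf's lemma, $\dn\psi\leq-c$ on $\Gamma\setminus\GD$. The trace of $1-\chi-\psi$ is nonnegative and vanishes on $\Gamma_+$, and $\fa(v_+,\cdot)$ depends only on traces. So~\eqref{sub} yields
$$
\fa(v_+,\chi)\geq-\fa(v_+,\psi)=-\int_\Gamma v_+\dn\psi\geq c\int_\Gamma v_+.
$$
By symmetry $\fa(v_-,-\chi)\geq c\int_\Gamma v_-$. Hence $J_{k+1}-J_k\geq c\int_\Gamma(v_++v_-)$.

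Finally, on $\Gamma_-$ one has $u_{k+1}=0$ on $A_{k+1}$, while $u_{k+1}\leq u_k+v_+\leq v_+$ at the free points. Likewise $u_{k+1}\geq-v_-$ on $\Gamma_+$. The first assertion follows.
\end{proof}

\subsubsection{Release of the Points of Almost Maximal Error}

Throughout this subsection we consider an iterate and a point such that
\begin{equation}\label{setting}
E:=E_k>0,\qquad b_k\leq E/2,\qquad x\in\Gamma_+,\qquad E/2\leq u(x)\leq E.
\end{equation}
Balls are centered at $x$ unless stated otherwise, and $m(r):=m(x,r)$. The function
$$
z:=E-u+u_k
$$
is harmonic and nonnegative. It satisfies $z\geq E/2$ on $\GD\cup(\Lambda\cap\Gamma_+)$, and $\dn z=0$ where $|u|>E$. We define
$$
p(r):=\int_{\Gamma\setminus B_r}\frac{z(y)}{|y-x|^d}\,\mathrm dy,\qquad q(r):=\frac{r\,p(r)}{E}.
$$
The function $p$ is nonincreasing, and $\GD$ contributes at least $cE$ to $p(r_0)$. With Proposition~\ref{pot}(iii), this gives, for $r\leq r_0$ and $s\leq1$,
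\begin{equation}\label{pq}
z\geq c_1p(r)\delta\ \text{ in }\Omega_r,\qquad q(sr)\geq s\,q(r),\qquad q(r)\geq cr.
\end{equation}
We first show that $x$ is released if $q$ is not too small at a scale where $V$ is not much larger than $E$.

\begin{myLem}\label{release}
There are $c>0$ and $\gamma\geq1$ with the following property. If $\kappa\in(0,1]$ and $\rho\leq r_0$ satisfy $m(\rho)\leq E/\kappa$ and $q(\rho)\geq\kappa$, and if $u(x)\geq E-c\kappa^\gamma E$, then $x$ is free at step $k+1$.
\end{myLem}

\begin{proof}
By Lemma~\ref{holder}, $V\geq E/4$ in $\Omega_{\rho'}$ for $\rho':=c\kappa^{1/\alpha}\rho$. By~\eqref{pq}, $q(\rho')\geq c\kappa^{1+1/\alpha}$. Replacing $(\rho,\kappa)$ by $(\rho',c\kappa^{1+1/\alpha})$, we may assume that $V>0$, hence $\dn V=0$, on $\Gamma_\rho$. Then $\xi:=\nabla V(x)$ is tangent to $\Gamma$. Set
$$
\tau:=1-u(x)/E,\qquad G:=|\xi|\rho/E,\qquad P(s):=\rho\,p(s\rho)/E,
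$$
so that $P(s)\geq\kappa$ for $s\leq1$. By Proposition~\ref{ell}(iv), $G\leq C_2/\kappa$ and, for $s\leq1/2$,
\begin{equation}\label{taylor}
|V(X)-u(x)-\xi\cdot(X-x)|\leq C_2Es^{3/2}/\kappa\qquad\text{in }\Omega_{s\rho}.
\end{equation}

\emph{Step 1: a criterion.} We claim that there is $c_3>0$ such that $x$ is free whenever, for some $s\leq1/2$,
\begin{equation}\label{crit}
\tau/s+G+s^{1/2}/\kappa\leq c_3P(s).
\end{equation}
Put $r:=s\rho$, $\lambda:=c_1p(r)/2$, $w:=u_k-Z=V-E+z$ and $v:=\lambda\delta-w$. By~\eqref{pq} and~\eqref{taylor},
$$
v\leq E\big(\tau+Gs+C_2s^{3/2}/\kappa\big)-\lambda\delta,\qquad\Delta v\geq-\frac\lambda{4r}-\frac{E}{\kappa\rho^2}\qquad\text{in }\Omega_r.
$$
Since $\lambda r=c_1EsP(s)/2$, condition~\eqref{crit} with $c_3$ small gives the first two hypotheses of Lemma~\ref{barrier}. On $\Gamma$ one has $v^+=u_k^-$. So the test functions of that lemma lie in $\HH(A_k)$, and $\langle\dn v+\lambda,\varphi\rangle=-R_k(\varphi)=0$. We conclude that $w\geq\lambda\delta>0$ in $\Omega_{r/4}$.

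In particular $u_k\geq0$ on $\Gamma_{r/4}$. For $0\leq\varphi\in C_c^\infty(B_{r/4})$, test the equation of $u_k$ with $\varphi\min(w/\varepsilon,1)\in\HH(A_k)$ and let $\varepsilon\to0$. By~\eqref{kato}, $R_k(\varphi)=\fa(w,\varphi)+\int_\Omega\varphi\Delta w\leq0$. So $x$ is free.

\emph{Step 2: the criterion is met.} Fix $c_4\in(0,1/2)$ with $(1+C_2)c_4<c_3/8$, and set $s_i:=4^{-i}c_4^2\kappa^4$. Let $n\geq0$ be an integer, chosen below, and assume that $\tau\leq c_4\kappa s_n$. For $i\leq n$, both $\tau/s_i$ and $s_i^{1/2}/\kappa$ are at most $c_4\kappa$. So~\eqref{crit} holds at $s_n$ as soon as $G\leq c_3P(s_n)/2$. This is true if $G\leq c_3\kappa/2$.

Assume that $G>c_3\kappa/2$. Let $r:=s_i\rho$ with $i<n$, and let $y$ be the projection of $x+r\xi/(2|\xi|)$ on $\Gamma$. The ball $B_{r/16}(y)$ lies in $B_r\setminus B_{r/4}$, and $\xi\cdot(X-x)\geq|\xi|r/4$ in it. By~\eqref{taylor},
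$$
u-E\geq Es_i\big(G/4-(1+C_2)c_4\kappa\big)>0\qquad\text{on }\Gamma_{r/16}(y).
$$
Hence $\dn z=0$ there. By~\eqref{pq} and Proposition~\ref{ell}(iii), $z\geq c\,r\,p(r)$ on $\Gamma_{r/32}(y)$. Therefore $p(r/4)\geq(1+c_5)p(r)$ for some $c_5>0$, and $P(s_n)\geq(1+c_5)^n\kappa$.

Take the least $n$ with $(1+c_5)^n\geq2C_2/(c_3\kappa^2)$. Then $G\leq c_3P(s_n)/2$. Moreover $n\leq C(1+\log(1/\kappa))$, so $c_4\kappa s_n\geq c\kappa^\gamma$ for suitable $c$ and $\gamma$.
\end{proof}

The inequality $q(\theta r)\geq\theta q(r)$ alone would give only a fixed algebraic rate. The next lemma replaces the factor $\theta$ by a constant independent of $\theta$.

\begin{myLem}\label{scale}
There is $c_0\in(0,1)$ with the following property. For all $\theta\in(0,1/8]$ and $D\geq1$ there is $\eta\in(0,\theta]$, independent of the iterate and the point in~\eqref{setting}, such that the conditions
$$
r\leq\eta,\qquad m(r)\leq D\,m(\theta r),\qquad E+r^2\sup_{\Omega_r}|\Delta V|\leq\eta\,m(r)
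$$
imply $q(\eta r)\geq\eta^2$ or $q(\theta r)\geq c_0q(r)$.
\end{myLem}

\begin{proof}
Assume that both conclusions fail for sequences $\eta_j\to0$, $x_j$, $r_j$ and a sequence of iterates. We omit the index $j$ on $E$, $z$, $m$, $p$ and $q$.

If $B_{r_j}(x_j)$ meets $\GD$, then $\GD\cap(B_{Cr_j}\setminus B_{r_j})$ has measure at least $cr_j^{d-1}$. Then $q(r_j)\geq c$ and $q(\eta_jr_j)\geq c\eta_j$, which is excluded for large $j$. Thus the ball misses $\GD\cup\Gamma_-$.

Translate, rotate and dilate $B_{r_j}(x_j)$ onto $B_1$. The domains converge smoothly to the half-ball $B_1\cap\{X_d>0\}$, whose flat boundary we call $B_1'$. Along a subsequence, the images of $\Gamma_+$ converge to the hyperplane or to a half-hyperplane. Let $S$ be the edge of this limit, which is empty or a $(d-2)$-plane.

By Lemma~\ref{holder}, a subsequence of the rescaled functions $V/m(r_j)$ converges locally uniformly, up to $B_1'$, to a harmonic function $V_\infty$. It is not identically zero, because $m(\theta r_j)\geq m(r_j)/D$. By Proposition~\ref{ell}(iv) the convergence is $C^1$ away from $S$, and $\dn V_\infty\geq0$ on $B_1'\setminus S$.

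Suppose that $\dn V_\infty>0$ somewhere. Then, for large $j$, the set $\Lambda\cap\Gamma_+\cap B_{r_j}$ contains a boundary disk of radius $cr_j$ at distance at least $cr_j$ from $x_j$. As $z\geq E/2$ there, $r_jp(\eta_jr_j)\geq cE$. This means $q(\eta_jr_j)\geq c\eta_j$, which is again excluded.

So $\dn V_\infty=0$ on $B_1'\setminus S$. By Proposition~\ref{pot}(ii), the even extension of $V_\infty$ is harmonic in $B_1$. By uniqueness in the Cauchy problem, its restriction to $B_1'$ is a nonzero real-analytic function. The zero set $\Sigma\subset B_1'$ of this restriction is covered by countably many submanifolds of dimension at most $d-2$. Hence $\Sigma$ is polar.

Let $z_j$ be the rescaled function $z/(r_jp(r_j))$. Since $E/m(r_j)\to0$, it satisfies the homogeneous Neumann condition near any compact subset of $B_1'\setminus\Sigma$, for large $j$. The failure of the second conclusion gives
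\begin{equation}\label{annulus}
\theta\int_{\theta<|y|<2\theta}z_j(y)|y|^{-d}\,\mathrm dy\leq c_0,
\end{equation}
the integral being taken on the rescaled boundary. By~\eqref{annulus} and Harnack's inequality, a subsequence converges locally uniformly away from $\Sigma$. The even extension $z_\infty$ of the limit is harmonic in $B_1\setminus\Sigma$, and $z_\infty\geq c_1|X_d|$ by~\eqref{pq}. It extends superharmonically to $B_1$. The mean value inequality on balls of radius $1/2$ gives $z_\infty\geq c_6$ on $B_{1/4}'\setminus\Sigma$, where $c_6>0$ depends only on $c_1$ and $d$. Fatou's lemma in~\eqref{annulus} now yields
$$
c_0\geq c_6\int_{y\in\R^{d-1},\,1<|y|<2}|y|^{-d}\,\mathrm dy.
$$
The right-hand side does not depend on $\theta$ or $D$. Any smaller $c_0$ therefore gives a contradiction.
\end{proof}

\begin{myProp}\label{gain}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $b_k\leq E_k/2$ implies $a_{k+1}\leq E_k-c_\varepsilon E_k^{1+\varepsilon}$.
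\end{myProp}

\begin{proof}
By Lemma~\ref{basic} and symmetry, it suffices to show that a point as in~\eqref{setting} is free when $u(x)\geq E-c_\varepsilon E^{1+\varepsilon}$. Constants may now depend on $\varepsilon$. Choose $\theta\leq1/8$ with $\theta^{\alpha\varepsilon}\leq c_0$, put $D:=\theta^{-1/\varepsilon}$, and take $\eta$ from Lemma~\ref{scale}. By~\eqref{flat} and $E\leq C$, the radius $r_1:=cE^\varepsilon$, with $c$ small, satisfies $r_1\leq\min(\eta,r_0)$ and $r_1^2\sup_{\Omega_{r_1}}|\Delta V|\leq E$.

As long as $m(r_i)>2E/\eta$, Lemma~\ref{scale} and~\eqref{pq} allow one of the following moves:
\begin{itemize}
\item[(a)] $r_{i+1}=\theta r_i$, with $m(r_{i+1})<m(r_i)/D$ and $q(r_{i+1})\geq\theta q(r_i)$;
\item[(b)] $r_{i+1}=\theta r_i$, with $q(r_{i+1})\geq c_0q(r_i)$;
\item[(c)] $r_{i+1}=\eta r_i$, with $q(r_{i+1})\geq\eta^2$.
\end{itemize}
By Lemma~\ref{holder}, $m(r)\leq E+Cr^\alpha$. So the process stops at some radius $\rho$, after a number $n$ of moves with $\theta^{\alpha n}\geq cE$. Hence $c_0^n\geq cE^\varepsilon$. Since $E/2\leq m\leq C$, the number $n'$ of moves (a) satisfies $D^{n'}\leq C/E$. Hence $\theta^{n'}\geq cE^\varepsilon$. Consequently
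$$
m(\rho)\leq2E/\eta,\qquad q(\rho)\geq\min(q(r_1),\eta^2)\,c_0^n\,\theta^{n'}\geq cE^{3\varepsilon}.
$$
Lemma~\ref{release} applies with $\kappa=cE^{3\varepsilon}$. It shows that $x$ is free if $u(x)\geq E-cE^{1+3\gamma\varepsilon}$. As $\gamma$ does not depend on $\varepsilon$, the proof is complete.
\end{proof}

\subsubsection{The Rate of Convergence}

\begin{myTheorem}\label{main}
Assume {\rm(H)}, and let $u$ be the weak solution to~\eqref{SP}. For every $m\geq1$ there is $C_m$ such that, for every compact initial set $A_0\subset\GS$, the iterates of Definition~\ref{algo} satisfy
$$
\|u-u_k\|_{\LL^\infty(\Omega)}+\|u-u_k\|_{\HH^1(\Omega)}\leq C_mk^{-m}\qquad\text{for all }k\geq1.
$$
\end{myTheorem}

\begin{proof}
Fix $\varepsilon>0$, and decrease $c_\varepsilon$ so that $c_\varepsilon E_k^{1+\varepsilon}\leq E_k/2$ for all iterates. Then
$$
a_{k+1}\leq E_k-c_\varepsilon E_k^{1+\varepsilon}+b_k.
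$$
This follows from Proposition~\ref{gain} if $b_k\leq E_k/2$, and from $a_{k+1}\leq E_k$ otherwise. By Lemma~\ref{basic}(i),
\begin{equation}\label{rec}
E_{k+1}\leq E_k-c_\varepsilon E_k^{1+\varepsilon}+b_k+b_{k+1}.
\end{equation}
By Proposition~\ref{flux} and~\eqref{JE}, the series $\sum b_k$ converges. Summing~\eqref{rec} gives $E_k\to0$, and so $J_k\to J$. Using the same two facts again,
$$
T_k:=\sum_{i>k}b_i\leq C(J-J_k)\leq CE_k.
$$
Thus $\Psi_k:=E_k+b_k+2T_k$ satisfies $E_k\leq\Psi_k\leq CE_k$, and~\eqref{rec} becomes
$$
\Psi_{k+1}\leq\Psi_k-c_\varepsilon E_k^{1+\varepsilon}\leq\Psi_k-c\Psi_k^{1+\varepsilon}.
$$
As long as $\Psi_{k+1}>0$, it follows that $\Psi_{k+1}^{-\varepsilon}\geq\Psi_k^{-\varepsilon}+c\varepsilon$. Hence $E_k\leq Ck^{-1/\varepsilon}$. Since $\varepsilon$ is arbitrary, Lemma~\ref{basic}(i) concludes the proof.
\end{proof}

\section{Optimality of the Rate}\label{secslow}

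\subsection{Nested Sets That Screen Each Other}

The first lemma is the weight argument for binary search with lies (see~\cite{RMKWS}). One searches for $k\in\{1,\dots,N\}$ with questions ``is $k\leq a$?''. The answer $L$ (yes) is always true, while the answer $R$ (no) may be false.

\begin{myLem}\label{search}
Let $N=2^n$, $n\geq1$. One can attach to each word $v$ of length at most $5n$ in the letters $L,R$ a label $b(v)\in\{1,\dots,N\}$ such that:
\begin{enumerate}
\item $b(\emptyset)=N$ and $b(vL)\leq b(v)=b(vR)$;
\item if $v$ has length $5n$ and $1\leq k<b(v)$, then at least $n$ prefixes $v'R$ of $v$ satisfy $b(v'L)\geq k$.
\end{enumerate}
\end{myLem}

\begin{proof}
We also attach weights $\pi_v(i)$, with $\pi_\emptyset\equiv1$, and set $W_v:=\sum_{1\leq i<b(v)}\pi_v(i)$. Let $a\geq1$ be the least integer with $\sum_{i\leq a}\pi_v(i)\geq W_v/2$. For $vL$, take the label $a$ and keep the weights. For $vR$, keep the label and halve the weights of all $i\leq a$. In both cases $W$ is multiplied by at most $3/4$. So at length $5n$, for $k<b(v)$, one has $\pi_v(k)\leq N(3/4)^{5n}\leq2^{-n}$. The weight of $k$ has thus been halved at least $n$ times, which is (ii).
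\end{proof}

Let $\Pi:=\{X_d=0\}$. For a ball $Q$ of radius $r_Q$, we write $2Q$ for the concentric open ball of radius $2r_Q$, and so on. The Green capacity of $S$ in a ball $\hat Q$ is denoted by $\capa(S;\hat Q)$.

\begin{myLem}\label{screen}
Let $Q_0$ be a closed ball centered on $\Pi$. For $N=2^n$, $n\geq1$, there is a finite family of closed balls $B$ centered on $\Pi$, with labels $b(B)\in\{1,\dots,N\}$ and radii $r_B\geq cN^{-C}$, such that the balls $4B$ are pairwise disjoint and contained in $Q_0$. Moreover the sets $D_k:=\bigcup_{b(B)\geq k}B\cap\Pi$ have the following properties, with constants independent of $N$:
\begin{enumerate}
\item $\capa(D_N;2Q_0)\geq c$;
\item if $1\leq k<N$ and $w\geq0$ is continuous in $4Q_0$, zero on $D_k$ and harmonic elsewhere, then
$$
\sum_{b(B)>k}r_B^{d-2}\sup_{2B}w\leq CN^{-2}\sup_{2Q_0}w.
$$
\end{enumerate}
\end{myLem}

\begin{proof}
\emph{Construction.} Let $\sigma\in(0,1)$ and an integer $M$ be chosen below, depending only on $d$. The ball $Q_0$ has type $\emptyset$. Let $Q$ be a ball whose type $v$ has length less than $5n$. Cut the concentric cube of $\Pi$ of side $r_Q/d$ into $M^{d-1}$ cells of side $s:=r_Q/(dM)$. In the cell of center $y$, place the two closed balls
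$$
Q^L:=\overline B_{s/100}(y)\ \text{ of type }vL,\qquad Q^R:=\overline B_{\sigma s/100}(y+se_1/10)\ \text{ of type }vR.
$$
The balls $4Q^L$ and $4Q^R$ are disjoint and lie in $B_{s/4}(y)$, and $B_{s/2}(y)\subset Q$. Our family consists of the balls whose type $v$ has length $5n$, with the labels $b(v)$. The assertions on radii and disjointness follow.

\emph{Capacity.} Consider the kernel $|X|^{2-d}$, or $\log(4/|X|)$ if $d=2$. Call a compact subset of $Q$ \emph{thick} if, after rescaling $Q$ to the unit ball, it carries a probability measure of energy at most $I$. Here $I$ is a large dimensional constant, such that $Q\cap\Pi$ is thick.

We claim that $D_k\cap Q$ is thick whenever $Q$ has type $v$ with $b(v)\geq k$. We argue by descending induction on the length of $v$. Since $b(vR)=b(v)$, each $Q^R$ carries such a measure; take their average. Points of two different balls $Q^R$ are at a distance comparable to that of the centers of their cells. So the mutual energies add up to at most a dimensional constant, which we may assume to be $I-1$. With $\varrho:=\sigma/(100dM)$, the self-energies add up to at most $M^{1-d}I\varrho^{2-d}$, or $M^{-1}(I+\log(1/\varrho))$ if $d=2$. This is at most $1$ if $M$ is large in terms of $\sigma$. The claim and (i) follow.

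\emph{Screening.} The function $w$ in (ii) is subharmonic. Let $\omega:=\Delta w$, a measure on $D_k$. Take a ball $\hat Q\Subset4Q_0$ and a compact $S\subset\hat Q$. Integrating the Riesz decomposition of $w$ in $\hat Q$ against the equilibrium measure of $S$ gives
\begin{align}
\omega(S)&\leq\capa(S;\hat Q)\max_{\partial\hat Q}w&&\text{if $S$ is a ball},\label{up}\\
\omega(\hat Q)&\geq\capa(S;\hat Q)\min_{\partial\hat Q}w&&\text{if }S\subset D_k.\label{low}
\end{align}
For any ball $Q$ of the construction, $w$ is harmonic in $4Q\setminus Q$. By~\eqref{low}, Harnack's inequality and the maximum principle,
\begin{equation}\label{thick}
r_Q^{d-2}\sup_{2Q}w\leq C\omega(Q)\qquad\text{if $D_k\cap Q$ is thick}.
\end{equation}
In each cell, Harnack's inequality also gives $\max_{\partial B_{s/4}(y)}w\leq C\sup_{2Q^L}w$. These constants do not depend on $\sigma$ or $M$. Moreover $s^{2-d}\capa(Q^R;B_{s/4}(y))\to0$ as $\sigma\to0$. By~\eqref{up} and~\eqref{thick}, we can fix $\sigma$, and then $M$, so that
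$$
\omega(Q^R)\leq2^{-7}\omega(Q^L)\qquad\text{whenever }b(vL)\geq k.
$$
Let $\omega[v]$ be the total mass of the balls of type $v$. It does not increase when a letter is appended, and $\omega[vR]\leq2^{-7}\omega[v]$ if $b(vL)\geq k$. By Lemma~\ref{search}(ii),
$$
\sum_{b(B)>k}\omega(B)\leq2^{5n}2^{-7n}\omega(Q_0)=N^{-2}\omega(Q_0).
$$
We obtain (ii) from~\eqref{thick} for the balls $B$ and from~\eqref{up} for $Q_0$.
\end{proof}

\subsection{Smooth Data with Slow Convergence}

\begin{myTheorem}\label{slow}
Let the geometry be as in {\rm(H)}, with $\Gamma=\GD\cup\Gamma_+$. Assume that $\Gamma_+$ contains a nonempty open subset of a hyperplane. Let $(\varepsilon_k)$ be positive numbers such that $k^m\varepsilon_k\to0$ for every $m$. Then there is $h\in C^\infty(\Gamma)$ such that, for $f=0$ and $A_0=\Gamma_+$,
$$
\|u-u_k\|_{\HH^1(\Omega)}\geq\varepsilon_k\quad\text{and}\quad\|u-u_k\|_{\LL^\infty(\Omega)}\geq\varepsilon_k\qquad\text{for infinitely many }k.
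$$
\end{myTheorem}

\begin{proof}
It suffices to obtain the first inequality. Indeed, one may apply it to $\max(\varepsilon_k,k\sqrt{\varepsilon_k})$ and use Lemma~\ref{basic}(i). Let the hyperplane be $\Pi$.

\emph{Step 1: one block.} Fix open disks $O'\Subset O''\Subset O$ in the flat part. In Steps 1 and 3, constants depend on these disks but not on $N$. Fix a small ball $Q_0$ such that $4Q_0\cap\Omega$ is a half-ball with flat boundary compactly contained in $O'$. Fix a nonzero $0\leq\mu\in C_c^\infty(O')$ that vanishes on $4Q_0$, and apply Lemma~\ref{screen}.

Let $w_k$ be harmonic in $\Omega$, zero on $D_k\cup(\Gamma\setminus O)$, with $\dn w_k=\mu$ elsewhere. Then $0<w_1\leq\dots\leq w_N\leq\overline w\leq C$ in $\Omega$, where $\overline w$ solves the same problem with Dirichlet condition on $\GD$ only. Flat disks are regular for the Dirichlet problem, so the even extension of $w_k$ satisfies the hypotheses of Lemma~\ref{screen}(ii). For $b(B)\geq2$, set
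$$
\lambda_B:=\frac1{\eta_0r_B}\sup_{2B}w_{b(B)-1},\qquad\text{and then}\qquad\nu:=\sum_{b(B)\geq2}2\lambda_B\phi_B,
$$
where $\phi_B$ is a standard cutoff on $\Gamma$, equal to $1$ on $2B$ and supported in $3B$. Lemma~\ref{screen} gives
\begin{equation}\label{nu}
\int_\Gamma\nu\leq C/N,\qquad\|\nu\|_{C^m(\Gamma)}\leq C_mN^{C(m+1)}.
\end{equation}
Let $0\leq\phi\in C^\infty(\Gamma)$ vanish on $O'$ and equal $1$ outside $O''$. Let $U\geq0$ solve~\eqref{SP} with $f=0$ and boundary datum $\tilde h:=\mu-\nu-2\lambda\phi$. By comparison, $U\leq\overline w$. Fix $\lambda$ large, independently of $N$. Lemma~\ref{barrier}, applied to $U-\lambda\delta$ in balls of a fixed radius, shows that $U=0$ on $\Gamma\setminus K$, for a fixed compact set $K$ with $O''\subset K\subset O$.

Take $\phi'\in C_c^\infty(O)$, with values in $[0,1]$ and equal to $1$ near $K$, and put
$$
H:=\phi'\tilde h+(1-\phi')\dn U.
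$$
Away from $K$, the function $\dn U$ is smooth, with bounds independent of $N$. Hence $\|H\|_{C^m}\leq C_mN^{C(m+1)}$. Moreover $U$ also solves~\eqref{SP} with datum $H$, and $\dn U-H$ is supported in $O$.

\emph{Step 2: gluing.} Perform Step 1 in pairwise disjoint disks $O_j$, $j\geq1$, with integers $N_j$. This gives functions $H_j$ and $U_j$. Let $t_j>0$ satisfy
\begin{equation}\label{amp}
t_j\|H_j\|_{C^j(\Gamma)}\leq2^{-j}.
\end{equation}
Then $h:=\sum t_jH_j$ is smooth. The traces and the residuals of the blocks are supported in disjoint disks, so the corresponding solution is $u=\sum t_jU_j$. Since $u_0=0$, Proposition~\ref{flux} and Theorem~\ref{main} give $0\leq u_k\leq u$.

\emph{Step 3: each block delays the algorithm.} Fix $j$, drop this index from the objects of Step 1, and put $y_k:=U-(u-u_k)/t_j\leq U$. On $O$ one has
$$
y_k=u_k/t_j\geq0,\qquad\dn y_k-H=R_k/t_j.
$$
We claim that $A_{k-1}\supset D_k$ for $1\leq k\leq N$. This is true for $k=1$. Assume it for some $k<N$. The function $(y_{k-1}-w_k)^+$ vanishes on $\Gamma\setminus K$ and on $A_{k-1}\supset D_k$, and $H\leq\mu$ on $K$. Testing both equations with it gives $y_{k-1}\leq w_k$.

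Let $b(B)>k$ and $x\in B\cap\Pi$. In $\Omega_{r_B}(x)$ one has $y_{k-1}\leq w_{b(B)-1}\leq\eta_0\lambda_Br_B$, and $H=-2\lambda_B$ on $\Gamma_{r_B}(x)$. Lemma~\ref{barrier}, applied to $y_{k-1}-\lambda_B\delta$, gives $y_{k-1}\leq\lambda_B\delta$ near $x$. So, near $x$, the function $y_{k-1}$ vanishes on $\Gamma$, is smooth, and satisfies $\dn y_{k-1}\geq-\lambda_B>H$. Thus $x$ is not free at step $k$, which proves the claim.

Let $\mathcal G\mu$ be the harmonic function that vanishes on $\Gamma\setminus O'$ and has normal derivative $\mu$ on $O'$, and define $\mathcal G\nu$ likewise. By comparison, $U\geq\mathcal G\mu-\mathcal G\nu$. Also $\mathcal G\mu\geq c_*>0$ on $Q_0\cap\Pi$. Since $y_{N-1}=0$ on $D_N$,
$$
(U-y_{N-1})+\min(\mathcal G\nu,c_*)\geq c_*\qquad\text{q.e.\ on }D_N.
$$
By Lemma~\ref{screen}(i), the left-hand side has $\HH^1$-norm at least $c$. The Dirichlet energy of $\min(\mathcal G\nu,c_*)$ equals $\int_\Gamma\nu\min(\mathcal G\nu,c_*)$, which is at most $C/N$ by~\eqref{nu}. Therefore, for $N_j$ large,
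$$
\|u-u_{N_j-1}\|_{\HH^1(\Omega)}\geq\kappa_jt_j,
$$
where $\kappa_j>0$ depends neither on $N_j$ nor on the other blocks.

Choose $t_j:=\varepsilon_{N_j-1}/\kappa_j$. Since $\|H_j\|_{C^j}$ grows at most polynomially in $N_j$, condition~\eqref{amp} holds when $N_j>N_{j-1}$ is large enough.
\end{proof}

\section{The Tresca Friction Problem}\label{sectresca}

Let $\GD\neq\emptyset$ be a smooth piece, let $\GT$ be a union of connected components of $\Gamma$ disjoint from $\GD$, and let $\GN$ be the rest of $\Gamma$. For smooth data $f$, $h$ and $g>0$, consider
\begin{equation}\tag{TP}\label{TP}
\left\{
\begin{array}{rl}
-\Delta u=f&\text{in }\Omega,\\
u=0&\text{on }\GD,\\
\dn u=h&\text{on }\GN,\\
|\dn u|\leq g,\ u\dn u+g|u|=0&\text{on }\GT.
\end{array}\right.
\end{equation}
Its solution minimizes $\frac12\fa(v,v)-\int_\Omega fv-\int_{\GN}hv+\int_{\GT}g|v|$ among the functions vanishing on $\GD$ (see~\cite[Section~3.1.3]{BCJ}).

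\subsection{A Cycle of the Three-State Algorithm}

The natural switching rule uses three states on $\GT$. State $0$ imposes $u=0$, and state $\pm$ imposes $\dn u=\mp g$. After each linear solve, a point in state $0$ moves to state $\pm$ if $\mp\dn u>g$, and a point in state $\pm$ moves to state $0$ if $\pm u<0$.

\begin{myProp}\label{cycle}
In every dimension $d\geq2$ there is a smooth problem~\eqref{TP} for which this algorithm has a cycle of length four. All inequalities along the cycle are strict.
\end{myProp}

\begin{proof}
Let $\Omega_0$ be a ball with two disjoint closed interior balls removed, and let $\GT=\Sigma_1\cup\Sigma_2\cup\Sigma_3$ be its boundary. Fix $x_0\in\Omega_0$ and put $\Omega:=\Omega_0\setminus\overline B_\varepsilon(x_0)$, $\GD:=\partial B_\varepsilon(x_0)$. Let $\psi$ be smooth, equal to $-1,0,1$ near $\Sigma_1,\Sigma_2,\Sigma_3$ respectively, and equal to $0$ near $x_0$. Take $f:=\Delta\psi$, and $g:=G/|\Sigma_i|$ on $\Sigma_i$, with $G>0$. Every iterate has the form $v-\psi$ with $v$ harmonic. We claim that, for $G$ small and then $\varepsilon$ small, the states of the three components follow the cycle
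$$
(+,0,0)\to(+,+,-)\to(0,0,-)\to(+,-,-)\to(+,0,0).
$$
Consider the state $(+,0,0)$, first in $\Omega_0$ and with $G=0$. Then $v=0$ on $\Sigma_2$, $v=1$ on $\Sigma_3$ and $0\leq v\leq1$. So $v-\psi\geq1$ on $\Sigma_1$. By Hopf's lemma, $\dn v<0$ on $\Sigma_2$ and $\dn v>0$ on $\Sigma_3$. Hence the first transition holds in $\Omega_0$, with strict inequalities, for small $G$. Points are polar, so as $\varepsilon\to0$ the solution in $\Omega$ converges to the one in $\Omega_0$, in $\HH^1$ and thus in $C^1$ near $\GT$. The transition therefore persists. The third transition is proved in the same way, with $v=-1$ on $\Sigma_1$ and $v=0$ on $\Sigma_2$.

In the state $(+,+,-)$, the Neumann data on $\GT$ have integral $-G$. Let $\mathcal N$ have these data and be harmonic in $\Omega_0\setminus\{x_0\}$, with $\mathcal N=G\,\Phi(|X-x_0|)+O(1)$, where $\Phi$ is the fundamental solution of $-\Delta$. By the maximum principle, $v=\mathcal N-G\,\Phi(\varepsilon)+O(1)$. So $v\to-\infty$ uniformly on $\GT$ as $\varepsilon\to0$, which gives the second transition. In the state $(+,-,-)$ the integral is $G$, so $v\to+\infty$, which gives the fourth.
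\end{proof}

\subsection{Convergence with Prescribed Slip Directions}

In this cycle the component $\Sigma_2$ tries both slip directions in turn. In the perturbation setting of~\cite{BCJ}, the unperturbed solution tells which direction to allow. The reason is that the two slip phases do not touch. This was proved by Allen, Lindgren and Petrosyan~\cite{ALP} for a flat boundary and constant thresholds. We give a proof in our setting, based on a weighted estimate in the manner of Frehse~\cite{Fr}.

\begin{myTheorem}\label{tresca}
Let $u^t$ solve~\eqref{TP} for smooth data $(f_t,h_t,g_t)$, $t\geq0$, with $g_t>0$, which converge uniformly to $(f_0,h_0,g_0)$ as $t\to0$. Then $u^0$ is $C^1$ up to $\GT$, so the sets
$$
S_\pm:=\{x\in\GT\mid\dn u^0(x)=\mp g_0(x)\}
$$
are compact and disjoint. Let $\Gamma_\pm\subset\GT$ be any disjoint smooth pieces containing $S_\pm$ in their relative interiors. For all small $t\geq0$, the function $u^t$ is the solution to~\eqref{SP} with source $f_t$, boundary datum $h_t$ on $\GN$ and $\mp g_t$ on $\Gamma_\pm$, and Dirichlet condition on $\GD$ and on the rest of $\GT$. The switching algorithm for this problem converges to $u^t$ from every initial set, at the rate of Theorem~\ref{main}.
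\end{myTheorem}

\begin{proof}
In Steps 1 and 2 we drop the index $0$.

\emph{Step 1: a weighted estimate.} Replace $|v|$ by $(v^2+\varepsilon^2)^{1/2}$ in the energy. The minimizer $w$ is smooth near $\GT$ and converges to $u$ in $\HH^1$ as $\varepsilon\to0$. It satisfies $\dn w=-g\beta_\varepsilon(w)$, with $|\beta_\varepsilon|\leq1$ and $\beta_\varepsilon'\geq0$. Since these Neumann data are bounded, $\nabla w$ is bounded in $\LL^s$, on $\GT$ and in a collar of $\GT$, for every $s<\infty$ and uniformly in $\varepsilon$.

Extend $\mathrm n$ as $-\nabla\delta$ and put $P:=|\nabla w|^2-(\mathrm n\cdot\nabla w)^2$. The equation expresses the second normal derivative through the tangential ones. Hence $|D^2w|^2-|D^2w\,\mathrm n|^2\geq c|D^2w|^2-C$. Let $\phi$ be a cutoff in the collar, equal to $1$ near $\GT$. By Young's inequality,
$$
\Delta(\phi^2P)\geq c\phi^2|D^2w|^2-C(1+|\nabla w|^2).
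$$
On $\GT$, the sign of $\beta_\varepsilon'$ gives
$$
\dn P=2\nabla_\Gamma w\cdot\nabla_\Gamma(\dn w)+O(|\nabla w|^2)\leq C(1+|\nabla w|^2).
$$
Integrate against the Neumann Green function of $1-\Delta$ with pole $x$. It is at least $c|X-x|^{2-d}$, and it is bounded in $\LL^{s}(\Omega)$ and $\LL^{s}(\Gamma)$ for some $s>1$. We get
$$
(\phi^2P)(x)+c\int_\Omega\phi^2|D^2w|^2|X-x|^{2-d}\leq C.
$$
Letting $\varepsilon\to0$, the trace of $u$ on $\GT$ is Lipschitz and the weighted integral is finite for $u$. In particular $r^{2-d}\int_{\Omega_r(x)}|D^2u|^2\to0$ as $r\to0$, for every $x\in\GT$.

\emph{Step 2: separation of the phases.} Let $x\in\GT$ with $u(x)=0$. By Step 1 and Poincar\'e's inequality, $u(x+r\,\cdot)/r$ differs from an affine function by $o(1)$ in $\HH^2$ on bounded sets. These affine functions are bounded, because the trace of $u$ is Lipschitz and $|\dn u|\leq g$. Along a sequence $r\to0$ the rescaled functions thus converge to a linear function. The convergence is also locally uniform, since the Neumann data are bounded.

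The limit satisfies the Tresca law with threshold $g(x)$. Its normal derivative is constant, so its trace cannot change sign and must vanish. Hence, along this sequence,
\begin{equation}\label{blow}
|u-l\delta|\leq o(r)\quad\text{in }\Omega_r(x),\qquad\text{with }|l|\leq g(x).
\end{equation}
If $l<g(x)$, choose $\lambda>0$ with $l+2\lambda<g(x)$. For small $r$ in the sequence, Lemma~\ref{barrier} applies to $u-(l+\lambda)\delta$, and gives $u\leq0$ on $\Gamma_{r/4}(x)$. If $l>-g(x)$, we get $u\geq0$ in the same way.

Thus the trace of $u$ has one sign near every point of $\GT$. There $u$ solves a Signorini problem with smooth data. It is $C^1$ by Proposition~\ref{ell}(iv), after subtraction of a smooth function.

\emph{Step 3: perturbation.} One has $u^t\to u^0$ in $\HH^1(\Omega)$, and uniformly near $\GT$ because the Neumann data are bounded. Let $x\in\GT\setminus S_+$, so that $u^0(x)\leq0$. If $u^0(x)<0$, then $u^t<0$ near $x$ for small $t$. If $u^0(x)=0$, then~\eqref{blow} holds with $l=-\dn u^0(x)<g_0(x)$. For one fixed small $r$, the barrier argument of Step 2 then applies to $u^t$ for all small $t$.

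By compactness, $u^t\leq0$ on $\GT\setminus\Gamma_+$ for small $t$. Likewise $u^t\geq0$ on $\GT\setminus\Gamma_-$. So $u^t$ belongs to the convex set $\mathcal K$ of the stated Signorini problem. The Tresca and Signorini energies coincide on $\mathcal K$, so $u^t$ solves this problem. Assumption (H) holds, and Theorem~\ref{main} applies.
\end{proof}

\section{Conclusions}

For smooth scalar Signorini problems with separated constraints of both signs, the switching algorithm converges from every initial guess and faster than any power. No single faster rate is valid for all smooth data. For Tresca friction, the three-state algorithm is not globally convergent. When friction acts on whole boundary components, a rough knowledge of the two slip zones restores convergence. All these results concern exact linear solves and use the maximum principle. Iteration counts for finite element discretizations and the extension to elasticity are not addressed here.

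\end{document}
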